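# Stationary Points Computed from Sample Average Two-Stage Programs Need Not Converge: Robust Randomness of a Warm-Started Local Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary points of the sample average approximation (SAA) of a nonconvex two-stage stochastic program are known to approach a set of relaxed stationary points. We ask whether the point that a local method actually computes settles down as the sample size $N$ grows. The method alternates warm-started local solves of the second stage with gradient-type steps in the first stage, with step sizes bounded below. The programs are smooth, have one recourse variable in $[0,1]$, and have zero recourse cost at zero.

For every probability distribution on the plane and every accuracy, we construct a nonempty open set of such programs and starting points, with two first-stage variables, on which the law of the computed decision is within that accuracy of the given distribution for all large $N$. Every run ends, almost surely, at a strict local minimizer, and the same method applied to the true problem converges linearly. The randomness appears when the stopping tolerance is of smaller order than $1/N$. For a subclass containing these examples, we prove exponentially fast convergence in probability to a single point under a small-gain condition, or under nondegeneracy conditions when there is one first-stage variable.

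*Key words:* sample average approximation; nonconvex recourse; warm start; hysteresis; law of large numbers

## 1. Introduction

We consider two-stage programs of the form

$$\min_{x,\,y(\cdot)}\ p(x)+\mathbb E[q(x,y(\omega),\xi(\omega))]\quad\text{s.t.}\quad x\in X,\quad 0\le y(\omega)\le 1\ \text{ a.e.}\tag{1}$$

Here $X\subset\mathbb R^m$ is a closed ball, $p$ and $q$ are twice continuously differentiable, and $\xi$ has a bounded density $\varphi$ on a compact box $\Xi$. We assume throughout that taking no recourse action costs nothing, that is, $q(x,0,\xi)=0$. The second-stage problem is

$$\min_{0\le y\le1}\ q(x,y,\xi).\tag{2}$$

For an independent and identically distributed (i.i.d.) sample $\xi^1,\dots,\xi^N$, the SAA problem is

$$\min_{x\in X,\ y\in[0,1]^N}\ F_N(x,y):=p(x)+\frac1N\sum_{i=1}^Nq(x,y^i,\xi^i).\tag{3}$$

When (2) is nonconvex, a local solver returns only a Karush–Kuhn–Tucker (KKT) point of (3). Ralph and Xu [11] studied its first-stage part $x^N$ for a much larger class of programs than (1). They showed that, with probability one (w.p.1), $x^N$ approaches the solution set $X^\#$ of a stochastic generalized equation built from all second-stage KKT points. That set can have interior points, so their theorem leaves a basic question open. If the solver and its starting point are fixed, does a large sample determine the answer?

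One would expect so, apart from exceptional problems. Consider a smooth one-stage problem with nondegenerate critical points. Under standard conditions, gradient descent reaches a local minimizer from almost every starting point (Lee et al. [8]). Uniform convergence of sample derivatives (Mei et al. [10]) then carries this over to the SAA. Balakrishnan et al. [2] pass from the true problem to the sample in a similar way for alternating methods, under a contraction condition. A random answer can be produced by starting exactly on a basin boundary, but a small perturbation removes it. We show that for two-stage programs this expectation is false.

The consistency theory for nonsmooth and set-valued problems concerns solution sets; see Shapiro and Xu [13], Chen et al. [4], Le [7], and Tian and Royset [15]. Tian and Royset [14] give Lipschitz integrands for which cluster points of SAA local minimizers are not stationary. In our examples the theorem of [11] applies, so every cluster point lies in $X^\#$. Chandrasekher et al. [3] show that the population iteration can mispredict the sample iteration in high-dimensional regression, whereas our dimensions are fixed. Lou et al. [9] analyze warm-started local recourse solves for a fixed set of scenarios.

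Our contributions are as follows. All of them concern the method of Definition 2.1.

(a) With $m=2$, the law of $x^N$ can be kept arbitrarily close to any prescribed distribution for all large $N$. This persists under small perturbations of $p$, $q$, $\varphi$ and the starting point, and it holds for every admissible step size rule (Theorem 5.1 and Corollary 5.1). In particular, there is an open set of programs on which $x^N$ diverges w.p.1.

(b) On these programs the method applied to the true problem converges linearly to a point $\bar x$. An SAA run stopped at a tolerance much larger than $1/N$ returns a point near $\bar x$. A run stopped at a tolerance much smaller than $1/N$ returns the random answer.

(c) For programs whose second stage acts as an irreversible switch, we give conditions under which $x^N$ converges to one point with exponentially small deviation probabilities (Theorem 3.1). For $m=1$, the essential condition is linear convergence of the true run. By (a) and (b), that condition is insufficient for $m=2$.

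The mechanism is related to threshold models of hysteresis and avalanches (Sethna et al. [12]) and to the survival of randomness in zero-noise limits (Bafico and Baldi [1]). The probabilities are prescribed by Poincaré's method of arbitrary functions; see Hopf [6].

Section 2 defines the method, and §3 states the positive result. Section 4 constructs the programs, and §5 proves the main theorem.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $B(x,r)$ for a closed ball, $t_+=\max(t,0)$, and $P$ for the law of $\xi$. With $X$ and $\Xi$ fixed, the distance between two programs is

$$\|p-p'\|_{C^2}+\|q-q'\|_{C^2}+\|\varphi-\varphi'\|_{L^\infty}.$$

The $C^2$ norms involve all arguments, and both $q$ and $q'$ vanish at $y=0$. Standard probability background can be found in [5].

### 2.1. The local method

**Definition 2.1.** Let $\gamma_0\in(0,1]$ and $\delta\ge0$. A *$(\gamma_0,\delta)$-method* starts from $x_0\in X$ and $y_{-1}=0$. For $k=0,1,\dots$ it does the following.

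1. For each $i$, it solves (2) at $(x_k,\xi^i)$ from the warm start $y^i_{k-1}$. If the warm start is a KKT point, then $y^i_k=y^i_{k-1}$. Otherwise $y_k^i$ is any KKT point.
2. It sets $u_k=-\nabla_xF_N(x_k,y_k)$ and $x_{k+1}=\Pi_X(x_k+\gamma\tilde u_k)$. Here $\Pi_X$ is the projection onto $X$, the step size $\gamma=\gamma(k)$ lies in $[\gamma_0,1]$, and $\|\tilde u_k-u_k\|\le\delta\|u_k\|$.

The pair $(\gamma,\tilde u_k)$ may be any measurable function of $N$, $k$, the iterates $x_0,\dots,x_k$, and the first-stage subproblems $F_N(\cdot,y_l)$, $l\le k$. The *true run* is the same procedure for (1), with Step 1 applied to every $\xi$ and the average replaced by the expectation.

We write $x^N$ for the limit of the SAA run and $\bar x$ for the limit of the true run.

### 2.2. Switching programs

**Assumption 2.1.** *We have $\xi=(\zeta,\theta)\in\Xi_0\times[-\bar\theta,\bar\theta]$. The function $q(x,\cdot,\xi)$ is strictly concave and $\partial_yq(x,1,\xi)<0$. There is a $C^1$ function $a$ such that $\partial_yq(x,0,\xi)$ has the sign of $\theta-a(x,\zeta)$.*

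Under this assumption $y=1$ is always a KKT point of (2). The point $y=0$ is a KKT point when $\theta\ge a(x,\zeta)$, and otherwise $y=1$ is the only one. A scenario therefore *switches* from 0 to 1 at most once. Put $h(x,\xi)=-\nabla_xq(x,1,\xi)$. The set of switched scenarios and the descent direction are

$$D_k=\Big\{\xi:\ \theta<\max_{l\le k}a(x_l,\zeta)\Big\},\qquad u_k=-\nabla p(x_k)+\frac1N\sum_{i:\,\xi^i\in D_k}h(x_k,\xi^i).\tag{4}$$

Let $\mathcal F_k$ be generated by the indices and values of the sample points in $D_0,\dots,D_k$. Since $q(x,0,\xi)=0$, both $x_{k+1}$ and $D_{k+1}$ are determined by $\mathcal F_k$. Let $N_k$ be the number of unswitched sample points. Put $Q_k=1-P(D_k)$ and $\pi_k=N_k/(NQ_k)$.

**Lemma 2.1.** *Let Assumption 2.1 hold, and suppose that $Q_k\ge1/4$ for every possible run.*

(i) *Given $\mathcal F_k$, the unswitched sample points are i.i.d. with law $P(\cdot\mid\Xi\setminus D_k)$.*

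(ii) *For every $t>0$, $\ \mathrm{Prob}\{\sup_k|\pi_k-1|>t\}\le 64/(Nt^2)$.*

**Proof.** Start from $D_{-1}=\varnothing$. Given $\mathcal F_k$, the set $D_{k+1}$ is fixed. Revealing the points that fall in a fixed set leaves the others i.i.d., conditioned to avoid that set. This proves (i) by induction.

By (i), $N_{k+1}$ is conditionally binomial with parameters $N_k$ and $Q_{k+1}/Q_k$. Hence $\pi_k$ is a martingale starting at 1, and

$$\mathrm{Var}(\pi_{k+1}\mid\mathcal F_k)\le\frac{Q_k-Q_{k+1}}{NQ_k^2Q_{k+1}}\le\frac{64(Q_k-Q_{k+1})}N .$$

Summing over $k$ and applying Doob's inequality gives (ii). □

## 3. Convergence to a single point

In this section, let Assumption 2.1 hold and let $\varphi$, extended by zero, be continuous. Take a constant step size $\gamma$, exact gradients $\tilde u_k=u_k$, and the same $x_0$ for both runs. Assume that the eigenvalues of $\nabla_x^2(p(x)+q(x,y,\xi))$ lie in $(0,1/\gamma)$ for all $x$, $\xi$ and $y\in\{0,1\}$.

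The sets $D_k$ increase, so the step maps are uniform contractions that converge uniformly. Both runs therefore converge. Write $x_k$ for the true run, and define

$$a^*(\zeta)=\sup_ka(x_k,\zeta),\qquad H=\nabla^2p(\bar x)+\mathbb E\big[\nabla_x^2q(\bar x,1,\xi)\,1_{\{\theta<a^*(\zeta)\}}\big],$$

$$\Gamma=\int_{\{\zeta:\ a^*(\zeta)=a(\bar x,\zeta)\}}\|h(\bar x,\zeta,a(\bar x,\zeta))\|\ \|\nabla_xa(\bar x,\zeta)\|\ \varphi(\zeta,a(\bar x,\zeta))\,d\zeta .$$

The number $\Gamma$ measures the feedback from scenarios that are about to switch at $\bar x$.

**Theorem 3.1.** *Under the assumptions of this section, suppose that $\bar x\in\operatorname{int}X$ and that one of the following holds.*

(a) *$\Gamma<\lambda_{\min}(H)$.*

(b) *$m=1$; $|x_k-\bar x|\le C\lambda^k$ for some $C$ and $\lambda<1$; and $P\{a(x_k,\zeta)=a(\bar x,\zeta),\ \partial_xa(\bar x,\zeta)\ne0\}=0$ for every $k$.*

*Then for every $t>0$ there are $c,\beta>0$ such that $\mathrm{Prob}\{\|x^N-\bar x\|>t\}\le ce^{-\beta N}$ for all $N$.*

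The proof is in the appendix.

## 4. Programs with prescribed outcomes

Fix distinct targets $z_1,\dots,z_n\in\mathbb R^2$, positive weights $\nu_j$ with sum 1, $\eta\in(0,1)$, and $\gamma_0\in(0,1]$. Write vectors as $(s,w)$, with basis $e_1,e_2$. Choose the origin so that the targets have norm at least 2, lie in $\{w>s>0\}$, and have distinct slopes $v_j=w/s$. Put $d_j=z_j/\|z_j\|$.

The construction works in three stages.

- While $u_k$ lies in the cone $C_0=\{|w|\le s\}$, the effects of new switches nearly cancel and $u_k$ shrinks geometrically.
- Sampling noise has size $\sqrt{\|u_k\|/N}$, so it pushes $u_k$ out of $C_0$ once $\|u_k\|$ is of order $1/N$.
- Outside $C_0$ the cancellation fails, and an avalanche of switches carries $x_k$ to a target. The slope at which $u_k$ left $C_0$ selects the target.

Constants are chosen in their order of appearance. The last three are $\sigma$ (large), $\delta$ (small), and $N$ (large).

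### 4.1. The steering map

Set $\bar S=5000/(\gamma_0^3\eta)$. Choose an integer $\ell$ with $\bar S(1-\gamma_0/4)^{\ell-1}\le\gamma_0\eta^2$, and set $\underline S=\bar S(3/8)^{\ell+1}$. Let $\mathcal G$ be the family of normal laws with mean in $[-1,1]$ and variance in $[2\gamma_0/\bar S,\ 8/\underline S]$.

**Lemma 4.1.** *There are disjoint sets $I_1,\dots,I_n\subset\{|v|>1\}$, each a finite union of compact intervals, such that $v_j\in\operatorname{int}I_j$ and*

$$G(I_j)\ge\nu_j\,G(|v|>1)-\eta/\ell\qquad\text{for all }G\in\mathcal G.$$

**Proof.** The family is tight, and its densities are uniformly bounded and uniformly Lipschitz. For large $V$, cut $\{1\le|v|\le V\}$ into short intervals, and divide each into $n$ parts in the proportions $\nu_j$. The union of the $j$th parts has measure as close as we wish to $\nu_jG(|v|>1)$, uniformly in $G$. Delete very small open neighborhoods of all endpoints and of $v_1,\dots,v_n$. Finally, add a still smaller closed interval around $v_j$ to the $j$th set. □

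Define

$$K_j=\{(s,w):s>0,\ w/s\in I_j\},\qquad C_j(t)=\{\lambda z:\lambda\ge0,\ z\in B(d_j,t)\}.$$

The sets $C_j(t)$ are convex cones. Choose $c_0\in(0,1/2]$ such that $s\ge c_0\|(s,w)\|$ on every $K_j$. The same bound holds on $C_0$. Choose $0<\varepsilon<\min(\eta/2,1/8)$ such that $C_j(4\varepsilon)\setminus\{0\}\subset K_j\cap\{w>0\}$ for all $j$.

Let $\psi:\mathbb R\to\mathbb R^2$ be continuous and piecewise linear, with compact support in $\{|v|>1\}$ and $\psi=d_j$ on $I_j$. Denote its break points by $\tilde v_t$. The part of $\psi$ supported in $(1,\infty)$ is a combination of the functions $(\tilde v_t-v)_+$. The other part is a combination of the functions $(v-\tilde v_t)_+$. Thus there are vectors $g_t$ such that

$$s\,\psi(w/s)=\sum_tg_t\langle b_t,(s,w)\rangle_+\quad(s>0),\qquad b_t=(1,-1/\tilde v_t).$$

Put $L_1=1+\sum_t\|g_t\|$. Choose $M$ so large that

$$\Lambda:=\frac{\gamma_0c_0M}2\ge2,\qquad 2+\frac{8L_1}{\gamma_0c_0}+\sqrt M\le\varepsilon\gamma_0c_0M,\qquad\frac8{M\underline S}\le\eta.\tag{5}$$

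Set $L=ML_1$ and

$$T(d)=\tfrac12e_1\langle e_1,d\rangle_++M\sum_tg_t\langle b_t,d\rangle_+ .$$

This map is Lipschitz and positively homogeneous, and

$$T(s,w)=\tfrac s2e_1\ \text{ on }C_0,\qquad T(s,w)=\tfrac s2e_1+Ms\,d_j\ \text{ on }K_j.\tag{6}$$

### 4.2. The programs

Let $\zeta=(\alpha,J)\in\mathbb R^5\times\mathbb R^2$. The vector $\alpha$ lists the coefficients of a polynomial $A_\alpha(x)$ of degree at most two with no constant term. Consider the mixture of the following scenario types.

| Type | $A_\alpha(x)$ | $J$ | Mass distribution of $\theta$ |
|---|---|---|---|
| Steering, one for each $t$ | $\langle b_t,x\rangle$ | $Mg_t$ | Lebesgue measure on $[-R,R]$ |
| Drift | $\langle e_1,x\rangle$ | $e_1/2$ | Lebesgue measure on $[-R,R]$ |
| Noise, one for each sign | $\langle e_1,x\rangle$ | $\pm\sigma e_2$ | Lebesgue measure on $[-R,R]$ |
| Capture, one for each $j$ | $A_j(x)$ | $4nz_j$ | Uniform on $[\theta_1,2\theta_1]$, mass $1/(4n)$ |
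| Idle | $0$ | $0$ | Uniform on $[1,2]$, remaining mass |

We call the types in the first three rows *linear*. Choose $R>0$ so that their total mass is at most $1/4$ and $(2L+1)R\le\varepsilon$. The capture data are

$$A_j(x)=\langle d_j,x\rangle^2-(1-9\varepsilon^2)\|x\|^2,\qquad\theta_1=\varepsilon^2R^2/4.$$

On $C_j(2\varepsilon)$ we have $A_j\ge5\varepsilon^2\|x\|^2$, and $A_i\le-7\varepsilon^2\|x\|^2$ for $i\ne j$. Also $|A_i(x+x')-A_i(x)|\le2\|x\|\|x'\|+\|x'\|^2$. Hence, for a small $r_0\in(0,R/2)$, the convex sets $V_j=B(0,r_0)+C_j(2\varepsilon)$ satisfy

$$A_i\le\theta_1/2\ \text{ on }B(0,r_0)\cup\bigcup_{j\ne i}V_j,\qquad A_j\ge3\theta_1\ \text{ on }V_j\cap\{\|x\|\ge R/2\}.\tag{7}$$

Put $r=\gamma_0c_0r_0/32$ and define

$$p^\circ(x)=\tfrac12\|x\|^2-(r-R/2)\langle e_1,x\rangle,\qquad q^\circ(x,y,\xi)=y(1-y)(\theta-A_\alpha(x))-y^2(\kappa+\langle J,x\rangle).\tag{8}$$

Given a large $\sigma$, the remaining data are as follows.

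- $\Xi_0$ is the smallest box containing the unit balls around the listed values of $\zeta$.
- $X=B(0,\ R+2+\max_{\Xi_0}\|J\|)$.
- $\bar\theta=3+\max|A_\alpha(x)|$ and $\kappa=2\bar\theta+1+\max|\langle J,x\rangle|$, with maxima over $X\times\Xi_0$.
- $\varphi^\circ$ is the smooth density obtained by mollifying the mixture separately in $\zeta$ and in $\theta$, with radius $\delta$.

A scenario has a given type if it lies in the support of that mollified component. For small $\delta$ these supports are disjoint.

From now on, $(p,q,\varphi)$ is any program within distance $\delta$ of $(p^\circ,q^\circ,\varphi^\circ)$, the method is any $(\gamma_0,\delta)$-method, and $\|x_0\|\le\delta$. Constants in $O(\cdot)$ may depend on $\sigma$ and on earlier choices. They do not depend on $\delta$, $N$, $k$, the program, or the method.

We have $\partial_y^2q^\circ\le-2$, $\ \partial_yq^\circ(x,1,\xi)\le-2$, and $\partial_yq^\circ(x,0,\xi)=\theta-A_\alpha(x)$. By the implicit function theorem, Assumption 2.1 holds for small $\delta$. Moreover,

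$$a-A_\alpha,\quad\nabla_xa-\nabla A_\alpha,\quad h-J,\quad\nabla_xh,\quad\nabla^2p-I\qquad\text{are all }O(\delta).\tag{9}$$

Idle scenarios never switch, so $Q_k\ge1/4$ and Lemma 2.1 applies. The point $x_k+\gamma\tilde u_k$ is a convex combination of $x_k$ and a point of norm at most $R+\max\|J\|+O(\delta)$. The projection is therefore inactive.

**Lemma 4.2.** *For small $\delta$ there are events $\Omega_N$, with probability tending to one, on which the following hold.*

(i) *$u_0=re_1+O(\delta)$.*

(ii) *If $x_0,\dots,x_k\in V_j$ and one of these points has norm at least $R/2$, then $\|u_k-(z_j-x_k)\|\le3\varepsilon/2$ and $x_{k+1}\in V_j$.*

**Proof.** Let $\Omega_N$ be the event that sample frequencies are within $\delta$ of probabilities for the set of scenarios of no type and for all sets $\{\text{given type},\ \theta<t\}$, $t\in\mathbb R$. Its probability tends to one, uniformly in $P$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

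On $\Omega_N$, scenarios of no type contribute $O(\delta)$ to (4). By (9), the two noise types have the same switching level up to $O(\delta)$. Their jumps are opposite, so together they also contribute $O(\delta)$.

At $k=0$, a mass $R+O(\delta)$ of each linear type switches, and no capture scenario does. These switches contribute $RT(e_1)+O(\delta)=Re_1/2+O(\delta)$, which gives (i).

In (ii), (7) shows that all capture scenarios of index $j$ have switched and that no other capture scenario has. They contribute $z_j+O(\delta)$. The steering and drift types contribute at most $2RL+O(\delta)$ in norm. Hence

$$\|u_k-(z_j-x_k)\|\le(2L+1)R+O(\delta)\le3\varepsilon/2.$$

It follows that $x_{k+1}$ is a convex combination of $x_k$ and a point of $B(z_j,2\varepsilon)\subset V_j$. □

### 4.3. One step of the method

Put $U_k=(S_k,W_k)=Nu_k/\sigma^2$, and let $\tau$ be the first $k$ with $u_k\notin C_0$. We write $o(1)$ for a quantity that can be made arbitrarily small by taking $\sigma$ large, then $\delta$ small, then $N$ large. This is uniform in the program, the method, and the history.

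**Lemma 4.3.** *Let $\sigma$ be large and $\delta$ small. Suppose that $x_0,\dots,x_{k+1}\in B(0,R/2)$ and $|\pi_k-1|\le\delta$. Then*

$$U_{k+1}=(1-\gamma)U_k+\gamma T(U_k)+\rho_k+\chi_k+Y_k,\tag{10}$$

*where $Y_k$ is $\sigma^{-2}$ times the sum of $h(x_{k+1},\xi^i)$ over the newly switched capture scenarios, and*

$$\|\rho_k\|\le O(\delta)\|U_k\|+2L\sum_{\tau\le l<k}\|U_l\|,\qquad\mathbb E[\|\chi_k\|^2\mid\mathcal F_k]\le4\|U_k\|.\tag{11}$$

*Suppose also that $k<\tau$ and $\underline S\le S_k\le\bar S$. Then, given $\mathcal F_k$, the first coordinate of $\chi_k$ has second moment $o(1)$. The law of its second coordinate is within Kolmogorov distance $o(1)$ of the centered normal law with variance $2\gamma S_k$.*

**Proof.** Let $\Delta_k=x_{k+1}-x_k=\gamma u_k+O(\delta\|u_k\|)$. By (4) and (9),

$$u_{k+1}=u_k-\Delta_k+O(\delta\|\Delta_k\|)+\frac1N\sum_{i:\,\xi^i\in D_{k+1}\setminus D_k}h(x_{k+1},\xi^i).$$

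Let $E$ be $D_{k+1}\setminus D_k$ with the capture scenarios removed. Put

$$\Sigma=\sigma^{-2}\sum_{i:\,\xi^i\notin D_k}h(x_{k+1},\xi^i)1_E(\xi^i),\qquad\chi_k=\Sigma-\mathbb E[\Sigma\mid\mathcal F_k].$$

By Lemma 2.1 the summands are conditionally i.i.d., so

$$\mathbb E[\Sigma\mid\mathcal F_k]=\frac{N\pi_k}{\sigma^2}\int_Eh\,dP,\qquad\mathbb E[\|\chi_k\|^2\mid\mathcal F_k]\le\frac{N\pi_k}{\sigma^4}\int_E\|h\|^2dP.\tag{12}$$

The second bound also holds coordinate by coordinate.

*The switching intervals.* For fixed $\zeta$, the $\theta$-section of $D_{k+1}\setminus D_k$ is an interval of length

$$\lambda(\zeta)=\Big(a(x_{k+1},\zeta)-\max_{l\le k}a(x_l,\zeta)\Big)_+=O(\|\Delta_k\|).$$

Replacing $\varphi$ by $\varphi^\circ$ therefore changes the integrals in (12) by $O(\delta\|\Delta_k\|)$. After this replacement only linear types contribute. Their intervals lie in $[-R+\delta,R-\delta]$, where the mass density of $\theta$ equals 1.

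Consider a linear type with $A_\alpha(x)=\langle b,x\rangle$ in the table. The first coordinate of $b$ is 1 and the second has modulus less than 1. Hence $\langle b,u\rangle\ge c\|u\|$ on $C_0$ for some $c>0$. By (9), $a(x_{l+1},\zeta)\ge a(x_l,\zeta)$ for $l<\tau$. The maximum in $\lambda(\zeta)$ may thus be restricted to $k'\le l\le k$, where $k'=\min(k,\tau)$. This gives

$$\lambda(\zeta)=(\langle b,\Delta_k\rangle-G_b)_++O\Big(\delta\sum_{l=k'}^k\|\Delta_l\|\Big),\qquad G_b=\max_{k'\le l\le k}\langle b,x_l-x_k\rangle.\tag{13}$$

Here $0\le G_b\le\sqrt2\sum_{\tau\le l<k}\|\Delta_l\|$.

*The mean.* The main terms of the two noise types cancel. The jumps of the other linear types have norms summing to at most $L$. Therefore

$$\Big\|\int_Eh\,dP-T(\Delta_k)\Big\|\le(\sqrt2L+O(\delta))\sum_{\tau\le l<k}\|\Delta_l\|+O(\delta\|\Delta_k\|).$$

Together with (12) and $|\pi_k-1|\le\delta$, this proves (10) and the bound on $\rho_k$.

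*The variance.* Let $L_2=\sqrt2\sum\|J\|^2$, summed over the steering and drift types. This constant does not depend on $\sigma$. Since $\lambda(\zeta)\le(\|b\|+O(\delta))\|\Delta_k\|$,

$$\int_E\|h\|^2dP\le(2\sigma^2+L_2+O(\delta))\|\Delta_k\|,\qquad\int_E\langle e_1,h\rangle^2dP\le(L_2+O(\delta))\|\Delta_k\|.$$

These bounds give the rest of (11) and the claim about the first coordinate.

Finally, suppose $k<\tau$ and $\underline S\le S_k\le\bar S$. Then $G_b=0$, and (13) gives

$$\frac{N\pi_k}{\sigma^4}\int_E\langle e_2,h\rangle^2dP=2\gamma S_k+o(1).$$

Centering subtracts $O(N\|\Delta_k\|^2)=O(1/N)$. The second coordinate of $\chi_k$ is thus a sum of centered i.i.d. terms with total variance $2\gamma S_k+o(1)$. Each term is bounded by an absolute constant times $1/\sigma$, and $2\gamma S_k\ge2\gamma_0\underline S$. The Berry–Esseen theorem completes the proof. □

## 5. The distribution of the computed stationary point

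### 5.1. Main result

**Theorem 5.1.** *Let $z_1,\dots,z_n\in\mathbb R^2$ be distinct, let $\nu_j>0$ have sum 1, and let $\eta\in(0,1)$ and $\gamma_0\in(0,1]$. There exist a program (1) with $m=2$, polynomial costs and a smooth density, a point $x^\circ$, and numbers $\delta>0$ and $N_0$ with the following property.*

*For every program within distance $\delta$ that satisfies $q(x,0,\xi)=0$, every $(\gamma_0,\delta)$-method, and every $x_0\in B(x^\circ,\delta)$:*

(i) *For each $N$ the SAA run converges. W.p.1 its limit is a strict local minimizer of (3).*

(ii) *For all $N\ge N_0$ and all $j$,*
$$\mathrm{Prob}\{\|x^N-z_j\|\le\eta\}\ge\nu_j-\eta.$$

(iii) *The true run converges linearly to a stationary point of (1). Its first-stage part $\bar x$ is at distance at least 1 from every $z_j$.*

(iv) *Let $\hat x^N$ be the first SAA iterate with $\|u_k\|\le\mathrm{tol}_N$, where $\mathrm{tol}_N>0$. If $N\,\mathrm{tol}_N\to\infty$, then $\mathrm{Prob}\{\|\hat x^N-\bar x\|\le\eta\}\to1$. If $N\,\mathrm{tol}_N\to0$, then $\hat x^N$ satisfies the bound in* (ii) *for all large $N$.*

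**Proof.** We use the construction of §4, with $x^\circ$ as the origin. We obtain the lower bound $\nu_j-5\eta$ in (ii), so the theorem follows by applying the construction with $\eta/5$.

*Step 1: Part (i).* Only finitely many switches occur. After the last one, $u_{k+1}=(1-\gamma)u_k+O(\delta\|u_k\|)$. The run therefore converges, and its limit is a KKT point by continuity.

For $I\subset\{1,\dots,N\}$, the function $p+N^{-1}\sum_{i\in I}q(\cdot,1,\xi^i)$ is strongly convex. Its minimizer $x_I$ depends only on the $\xi^i$ with $i\in I$. Since $\xi$ has a density, w.p.1 we have $\theta^i\ne a(x_I,\zeta^i)$ for all $I$ and all $i\notin I$. At the limit, every $y^i$ thus lies at a bound with a positive multiplier, and the Hessian in $x$ is positive definite. These are second-order sufficient conditions.

In the remaining steps we count the run as a failure if $\|u_0-re_1\|>r/4$, or as soon as $|\pi_k-1|>\delta$. These decisions are adapted to $(\mathcal F_k)$. By Lemmas 2.1 and 4.2, their total probability tends to zero as $N\to\infty$.

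*Step 2: Approach.* Call step $k$ *regular* if

$$3/8\le S_{k+1}/S_k\le1-\gamma_0/4.$$

Suppose that the steps before $k$ are regular and that $u_0,\dots,u_k\in C_0\cup\bigcup_jK_j$. Then

$$\sum_{l\le k}\|\Delta_l\|\le\frac2{c_0}\cdot2r\cdot\frac4{\gamma_0}=\frac{r_0}2.\tag{14}$$

So $x_0,\dots,x_{k+1}\in B(0,r_0)$. Lemma 4.3 applies, and $Y_k=0$ by (7). If also $k<\tau$, then (6) and (10) give

$$(S_{k+1},W_{k+1})=\big((1-\gamma/2)S_k,\ (1-\gamma)W_k\big)+\rho_k+\chi_k,\qquad\|\rho_k\|=O(\delta S_k).\tag{15}$$

Suppose now that $|W_k|\le S_k/2$ and $\|\chi_k\|\le\gamma_0S_k/16$. For small $\delta$, the total error in (15) is at most $\gamma_0S_k/8$. The step is then regular, and

$$|W_{k+1}|\le\Big(\frac12-\frac{3\gamma}8\Big)S_k\le\Big(\frac12-\frac{5\gamma}{16}\Big)S_k\le\frac{S_{k+1}}2.$$

By (11) and Chebyshev's inequality, the bound on $\chi_k$ fails with conditional probability at most $1200/(\gamma_0^2S_k)$. Along regular steps, the sum of $1/S_k$ over the indices with $S_k>\lambda$ is at most $4/(\gamma_0\lambda)$.

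Consequently, apart from the failures already counted, the following holds with probability at least

$$1-\frac{5000}{\gamma_0^3\lambda}:\tag{16}$$

the run reaches $S_k\le\lambda$ by regular steps, with $|W_l|\le S_l/2$ and $x_l\in B(0,r_0)$ throughout.

For the true run, Lemma 4.2(i) and (15) hold for $u_k$ itself, with $\pi_k=1$ and $\chi_k=0$. Every step is then regular. Thus $u_k\to0$ and $x_k\to\bar x\in B(0,r_0)$ linearly, and the limit is stationary by continuity. This proves (iii).

Taking $\lambda=N\,\mathrm{tol}_N/(2\sigma^2)$ in (16) proves the first half of (iv), because $2r_0\le\eta$.

*Step 3: Selection of a target.* Let $k_1$ be the first index with $S_k\le\bar S$. For large $N$ we have $k_1\ge1$. For $0\le i\le\ell$, let $\mathcal A_i$ be the event that, up to time $k_1+i$, the run has not failed, all steps are regular, and $U_k$ has stayed in $C_0$. By (16),

$$\mathrm{Prob}(\mathcal A_0)\ge1-\eta-o(1).$$

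Let $i<\ell$ and $k=k_1+i$. On $\mathcal A_i$ we have $\underline S\le S_k\le\bar S$. By (15) and Lemma 4.3, the next step is regular with conditional probability $1-o(1)$. Moreover, the conditional law of $W_{k+1}/S_{k+1}$ is within Kolmogorov distance $o(1)$ of the normal law $G_i$ with

$$\text{mean }\ \frac{(1-\gamma)W_k}{(1-\gamma/2)S_k}\qquad\text{and variance }\ \frac{2\gamma}{(1-\gamma/2)^2S_k}.$$

This law belongs to $\mathcal G$. For $i=\ell-1$ its variance is at least $2/\eta^2$, so $G_i([-1,1])\le\eta$. Hence $\mathrm{Prob}(\mathcal A_\ell)\le\eta+o(1)$.

Let $\mathcal B_{ij}$ be the event that $\mathcal A_i$ occurs, the next step is regular, and $U_{k_1+i+1}\in K_j$. The sets $I_j$ and the number $\ell$ were fixed before $\sigma$. Lemma 4.1 therefore gives

$$\begin{aligned}\mathrm{Prob}(\mathcal B_{ij})&\ge\nu_j\,\mathbb E\big[1_{\mathcal A_i}G_i(|v|>1)\big]-\eta/\ell-o(1)\\&\ge\nu_j\big(\mathrm{Prob}(\mathcal A_i)-\mathrm{Prob}(\mathcal A_{i+1})\big)-\eta/\ell-o(1).\end{aligned}$$

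These events are disjoint for different $i$. Their union $\mathcal B_j$ thus satisfies

$$\mathrm{Prob}(\mathcal B_j)\ge\nu_j-3\eta-o(1).\tag{17}$$

On $\mathcal B_j$ we have $U_\tau\in K_j$ and $\|U_\tau\|\ge\underline S$. By (14), we also have $x_0,\dots,x_{\tau+1}\in B(0,r_0)$.

*Step 4: The avalanche.* Work on $\mathcal B_j$. We claim that, for successive $k\ge\tau$,

$$U_{k+1}\in C_j(\varepsilon)\quad\text{and}\quad\|U_{k+1}\|\ge\Lambda\|U_k\|,\tag{18}$$

as long as $\|x_{k+1}\|<R/2$ and $\|\chi_k\|\le\sqrt M\|U_k\|$.

Assume (18) at the earlier indices. Then $U_k\in K_j$ and $\sum_{\tau\le l<k}\|U_l\|\le2\|U_k\|/\Lambda$. Also $\Delta_l\in C_j(2\varepsilon)$ for $\tau<l\le k$, so $x_{k+1}\in V_j$. By (7), only capture scenarios of index $j$ can contribute to $Y_k$. Hence $Y_k\in C_j(\varepsilon)$.

By (6), (10), (11), and then (5),

$$\|U_{k+1}-Y_k-\gamma MS_kd_j\|\le\Big(2+\frac{8L_1}{\gamma_0c_0}+\sqrt M\Big)\|U_k\|\le\varepsilon\gamma MS_k.$$

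So $U_{k+1}-Y_k$ lies in $C_j(\varepsilon)$ and has norm at least $(1-\varepsilon)\gamma MS_k\ge\Lambda\|U_k\|$. Vectors in this convex cone have nonnegative inner products, so adding $Y_k$ preserves both properties. This proves (18).

The condition on $\chi_k$ fails with conditional probability at most $4/(M\|U_k\|)$. By (18) and (5), these probabilities sum to at most $8/(M\underline S)\le\eta$.

Suppose no failure occurs. Since $u_k$ is bounded, (18) cannot hold forever. There is therefore a first index $k_2$ with $\|x_{k_2}\|\ge R/2$, and $x_0,\dots,x_{k_2}\in V_j$.

*Step 5: Capture.* On $\Omega_N$, Lemma 4.2(ii) now applies inductively to every $k\ge k_2$. Since $u_k\to0$, it gives $\|x^N-z_j\|\le3\varepsilon/2\le\eta$. By (17) and Step 4, this happens with probability at least $\nu_j-4\eta-o(1)$. Fix $\sigma$, $\delta$ and $N_0$ so that the $o(1)$ term is at most $\eta$. This proves (ii).

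On the same event, $\|u_k\|\ge\sigma^2\underline S/N$ for all $k<k_2$. If $N\,\mathrm{tol}_N\to0$, then for large $N$ the run does not stop before $k_2$. Lemma 4.2(ii) then gives $\|\hat x^N-z_j\|\le3\varepsilon/2+\mathrm{tol}_N\le\eta$. This completes (iv). □

### 5.2. Consequences

**Corollary 5.1.** (i) *Let $\nu$ be a Borel probability measure on $\mathbb R^2$, let $\eta'>0$, and let $\gamma_0\in(0,1]$. There are $\delta>0$ and a nonempty open set of programs (1) and starting points with the following property. For every $(\gamma_0,\delta)$-method and all large $N$, the law of $x^N$ is within Prokhorov distance $\eta'$ of $\nu$.*

(ii) *In Theorem 5.1, suppose $\eta<\min_j\nu_j$, and compute each $x^N$ from the first $N$ terms of one infinite sample. Then, w.p.1, $x^N$ visits every ball $B(z_j,\eta)$ infinitely often. If two of these balls are disjoint, $x^N$ diverges w.p.1.*

**Proof.** For (i), approximate $\nu$ within $\eta'/2$ by a measure with finitely many atoms $z_j$ and weights $\nu_j$. Apply Theorem 5.1 with $\eta$ so small that the balls $B(z_j,\eta)$ are disjoint and $n\eta<\eta'/2$.

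For (ii), note that $x^N$ is a symmetric function of $\xi^1,\dots,\xi^N$. The event that $x^N\in B(z_j,\eta)$ infinitely often is therefore invariant under finite permutations of the sample. Its probability is at least $\nu_j-\eta>0$, so it equals one by the Hewitt–Savage law. □

### 5.3. Further remarks

**Methods covered.** On programs within distance $\delta/2$ of (8), every first-stage subproblem has Hessian within $\delta/2$ of the identity. Exact minimization in $x$ and the Newton step are then admissible. Theorem 5.1 thus covers alternating minimization with any local second-stage solver that keeps a stationary warm start.

**Relation to the positive results.** The programs satisfy the hypotheses of [11, Theorem 6.1], so $x^N$ approaches $X^\#$ w.p.1. Corollary 5.1 shows that genericity within the class (1) cannot improve this to convergence to a point.

With a constant step $\gamma\in[\gamma_0,1)$, the program (8) also satisfies the two-dimensional form of every hypothesis in Theorem 3.1(b). In particular, ties have probability zero, because $A_\alpha(x_k)-A_\alpha(\bar x)$ is a nonzero linear function of $\alpha$. The restriction $m=1$ in that theorem is therefore necessary.

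**Limitations.** We do not prove that $x^N$ converges in distribution, only that its law stays near the prescribed one. We have not tried to make $N_0$ small. The neighborhoods are taken within the class $q(x,0,\xi)=0$, which Lemma 2.1 uses. The analysis does not cover methods that move $x$ and $y$ together, such as interior-point methods for (3), or the barrier method of [9]. The effect comes entirely from local solves: in (8), solving the second stage globally gives a strongly convex first-stage problem.

## Appendix

**Proof of Theorem 3.1.** Translate so that $\bar x=0$. Put $b(\zeta)=\nabla_xa(0,\zeta)$ and $D_\infty=\{\theta<a^*(\zeta)\}$. Since $\bar x$ is interior,

$$-\nabla p(x)+\int_{D_\infty}h(x,\xi)\,dP=-Hx+o(\|x\|).\tag{19}$$

Write $x_k^N$, $u_k^N$ and $D_k^N$ for the SAA run. Call an event *overwhelming* if its complement has exponentially small probability in $N$. In this proof $o(\cdot)$ has its usual meaning.

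*Finite horizons.* For fixed $k$ and $t>0$, the event $\max_{l\le k}\|x^N_l-x_l\|\le t$ is overwhelming. To see this, suppose the iterates up to $k$ agree within $t'$. Then $D_k^N$ and $D_k$ differ only inside a fixed band

$$\Big\{\big|\theta-\max_{l\le k}a(x_l,\zeta)\big|\le Ct'\Big\},$$

which has probability $O(t')$. Hoeffding's inequality gives $\|u_k^N-u_k\|=O(t')$ on an overwhelming event. The claim follows by induction.

*Localization.* Fix a constant $A\ge1$. Choose a small $\epsilon$, then a small $\rho$, then $K$ with $\sup_{k\ge K}\|x_k\|\le\epsilon\rho$. On an overwhelming event, the two runs agree within $\epsilon\rho$ up to time $K$. As long as $x_K^N,\dots,x_k^N\in B(0,A\rho)$, we have, uniformly in $\zeta$,

$$\max_{l\le k}a(x_l^N,\zeta)=\max\Big\{a^*(\zeta),\ a(0,\zeta)+\max_{K\le l\le k}\langle b(\zeta),x^N_l\rangle\Big\}+O(\epsilon\rho).\tag{20}$$

The set of $\zeta$ with $0<a^*(\zeta)-a(0,\zeta)\le A\rho\sup\|b\|$ has measure tending to zero with $\rho$. It therefore contributes only $o(\rho)$ below.

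*Case (a).* Take $A=1$. By (20), $D_k^N$ and $D_\infty$ differ inside a fixed set on which $\|h\|$ has integral at most $\Gamma\rho+O(\epsilon\rho)$. Apply Hoeffding's inequality on a finite $\epsilon\rho$-net of values of $x$. With (19), this gives

$$\|u_k^N+Hx_k^N\|\le\Gamma\rho+O(\epsilon\rho)$$

on a single overwhelming event. Hence

$$\|x^N_{k+1}\|\le\big(1-\gamma\lambda_{\min}(H)+\gamma\Gamma+O(\epsilon)\big)\rho\le\rho.$$

The run stays in $B(0,\rho)$ forever. Since $\rho$ can be arbitrarily small, the conclusion follows.

*Case (b).* Let $Z=\{\zeta:a^*(\zeta)=a(0,\zeta),\ b(\zeta)\ne0\}$. After removing a null set, $a(x_k,\zeta)<a(0,\zeta)$ for all $\zeta\in Z$ and all $k$. If $Z$ is empty, then $\Gamma=0$ and case (a) applies.

Otherwise, for each $\zeta\in Z$ we have $b(\zeta)x_k<0$ for all large $k$. After a reflection, we may assume that $b>0$ on $Z$ and $x_k<0$ for $k\ge k_0$. Put

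$$G=\int_Zh(0,\zeta,a(0,\zeta))\,b(\zeta)\,\varphi(\zeta,a(0,\zeta))\,d\zeta.$$

We first show that $G<H$. Let $t_k=|x_k|$, $\ m_k=\min_{k_0\le l\le k}t_l$, and $\bar t_k=\sup_{l\ge k}t_l$. The $\theta$-section of $D_\infty\setminus D_k$ has length $O(\bar t_k)$ uniformly in $\zeta$. For almost every $\zeta$, its length is $m_kb(\zeta)1_Z(\zeta)+o(\bar t_k)$. Dominated convergence and (19) give

$$t_{k+1}=(1-\gamma H)t_k+\gamma Gm_k+o(\bar t_k).\tag{21}$$

Suppose that $G\ge H$. Start (21) at a large index $l$ with $t_l=m_l$. Induction gives $\bar t_l\le(G/H)m_l+o(\bar t_l)$. Applying this with the last such $l\le k$ shows that $\bar t_k=O(m_k)$. Then (21) yields $m_{k+1}\ge(1-o(1))m_k$, which contradicts linear convergence. Thus $G<H$.

Now take $A=1+|G|/H$. Suppose that $x_K^N,\dots,x_k^N\in[-A\rho,\rho]$, and let $\mu=\max(0,x_K^N,\dots,x_k^N)$. By (20), $D_k^N$ differs from $\{\theta<a^*+\mu b1_Z\}$ inside a band of probability $O(\epsilon\rho)$. Rounding $\mu$ and $x_k^N$ to a grid of mesh $\epsilon\rho$ leaves finitely many sets and functions. On one overwhelming event, therefore,

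$$x^N_{k+1}=(1-\gamma H)x_k^N+\gamma G\mu+O(\epsilon\rho).$$

Since $0<\gamma H<1$ and $G<H$, this point lies in $[-A\rho,\rho]$ when $\epsilon$ is small. By induction $|x^N|\le A\rho$, and the conclusion follows. □
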